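# VARIABLE SELECTION AND COORDINATE COVARIANCE FROM NONIDENTICAL DATA WITH FEEDBACK

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients of regression functions are learned in order to select variables and to estimate coordinate covariances. We study both tasks when the distribution of each input is set by an unknown rule that may react to all earlier observations. The regression function is $\beta$-Hölder on the $n$-dimensional torus, with $\beta>1$, and the outputs are bounded. The conditional input densities are bounded above and below, and approach the uniform density at the rate $t^{-\alpha}$, $\alpha\ge0$, in the dual of $C^s$. Provided that $\beta\ge n/4$ or $\alpha\le(\beta+s)/n$, we determine the minimax exponents of both tasks. The gradient itself can always be learned with its classical exponent, but feedback can make selection polynomially harder. With no convergence assumption, the classical selection exponent survives if and only if $\beta\ge n/2$. For $n/4\le\beta<n/2$, it survives if and only if $\alpha\ge1/2-(\beta-s)/n$. The optimal exponents are attained by an algorithm that runs online gradient descent backwards in time.

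2020 *Mathematics subject classification*: primary 62G08; secondary 62G10, 62C20, 68T05.

*Keywords and phrases*: gradient learning, variable selection, coordinate covariance, adaptive sampling, minimax rate.

## 1. Introduction

When a response is recorded together with many variables, one wants to know which variables matter and how their effects are related. Mukherjee and Zhou [13] approached both questions through the gradient of the regression function $f_\rho$. The inner products $\Gamma_{ij}=\langle\partial_if_\rho,\partial_jf_\rho\rangle$ form the coordinate covariance matrix, whose diagonal measures the importance of the variables.

For $T$ independent and identically distributed (i.i.d.) observations with a known regular design, these questions are easier than learning the gradient. If $f_\rho$ has smoothness $\beta$ in $n$ variables, the optimal rate for the gradient is $T^{-(\beta-1)/(2\beta+n)}$ [18]. A partial derivative can be detected at the smaller size $T^{-2(\beta-1)/(4\beta+n)}$ [4, 10], and quadratic functionals such as $\Gamma_{ij}$ can be estimated at the rate $T^{-1/2}$ once $\beta\ge2+n/4$ [2, 7].

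Dong [6] considered gradient learning from nonidentical data, with dynamical gene selection and online attacks in mind. Following Smale and Zhou [17], that paper assumes independent observations whose marginals converge exponentially in the dual of a Hölder space $C^s$. Two questions remain. How fast must the distributions converge for selection and covariance estimation to be unharmed? What happens when the inputs react to earlier outputs, as an attacker's would?

We answer both in the following model. The outputs are bounded, and $f_\rho$ is periodic and $\beta$-Hölder with $\beta>1$. Given the past, the $t$th input has a density that is bounded above and below and lies within $O(t^{-\alpha})$ of the uniform density in $(C^s)^*$. The rule producing these densities is unknown and may depend on $f_\rho$. Put

$$\gamma=\max\Big\{\alpha-\frac sn,0\Big\},\qquad \theta=\min\Big\{\frac12,\frac\beta n+\gamma\Big\},\qquad \tau=\frac{(\beta-1)(1+2\theta)}{4\beta+n}.\tag{1.1}$$

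Suppose that $\theta\le2\beta/n$, which means that $\beta\ge n/4$ or $\alpha\le(\beta+s)/n$. Theorem 3.4 shows that the smallest detectable size of $\|\partial_jf_\rho\|_2$ is $T^{-\tau+o(1)}$, and that the optimal error for $\Gamma$ is $T^{-\min\{\theta,2\tau\}+o(1)}$.

For example, take $n=8$, $\beta=2$ and $s=1$. Up to subpolynomial factors, selection at level $\varepsilon$ takes $\varepsilon^{-32/3}$ observations if $\alpha\le1/8$, and the classical $\varepsilon^{-8}$ exactly when $\alpha\ge3/8$. For independent nonidentical data, $\varepsilon^{-8}$ observations suffice for every $\alpha$, so the loss is caused by feedback. To our knowledge, the exponents for $\theta<1/2$ are new.

The mechanism is as follows. By favouring some nearby inputs over others, a sampling rule can turn oscillations of $f_\rho$ that are too fine to be seen into a drift of size about $T^{-\theta}$ in the mean output. With feedback, it can aim this drift against the evidence collected so far. This hides a signal much larger than the drift.

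Adaptive sampling is known to raise estimation errors in linear models with unrestricted designs [12]. In contrast, a bound on the densities makes it nearly harmless for online classification [9]. The closest analogue of our separation is that of Canonne et al. [3] between adaptive and oblivious contamination in Gaussian mean testing. That separation also comes from correlating a perturbation with the noise, but in our model no observation is corrupted.

Several of our tools have precedents. We correct an undersmoothed pilot on a separate sample, as in [14]. Reverse-order gradient descent appears in [11], and its adjoint is a version of the decorrelation recursion of Deshpande et al. [5]. Lower bounds that perturb the design and the regression function together appear in [16]. Aronow and Lopatto [1] use a decomposition into small clusters of inputs, with the same subpolynomial loss as ours, for variance estimation from i.i.d. data.

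Section 2 gives the model, the algorithm and some standard inequalities. Section 3 proves the upper and lower bounds, and Section 4 states what remains open.

## 2. Notation and definitions

Let $X=\mathbb R^n/\mathbb Z^n$ and $Y=[-1,1]$. Integrals, the norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $X$. Fix $\beta>1$, $0<s\le1$, $\alpha\ge0$ and $0<\kappa<1$, and put $\ell=\lceil\beta\rceil-1$. The norm $\|g\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Also, $\|g\|_{C^s}=\|g\|_\infty+|g|_{C^s}$, where $|g|_{C^s}$ is the $s$-Hölder constant.

For conditional distributions $\rho(\cdot|x)$ on $Y$, write $f(x)=f_\rho(x)=\int y\,d\rho(y|x)$ and $\Gamma_{ij}=\langle\partial_if,\partial_jf\rangle$.

**Definition 2.1.** The class $\mathcal P$ consists of the laws of $z_t=(x_t,y_t)$, $1\le t\le T$, generated as follows. Given $z_1,\dots,z_{t-1}$, the input $x_t$ has a density $p_t$, which may depend measurably on this history. Then $y_t$ is drawn from $\rho(\cdot|x_t)$. We require $\|f\|_{C^\beta}\le1$ and, for every history,

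$$\kappa\le p_t\le\kappa^{-1},\qquad \Big|\int g\,(p_t-1)\Big|\le2t^{-\alpha}\|g\|_{C^s}\quad\text{for all }g\in C^s(X).\tag{2.1}$$

The subclass in which no $p_t$ depends on the history is denoted by $\mathcal P_{\rm ind}$.

The second condition in (2.1) is a polynomial version of the condition in [6, 17]. It is vacuous when $\alpha=0$.

Call a set $S\subset\{1,\dots,n\}$ *correct at level* $\varepsilon$ if

$$\{j:\|\partial_jf\|_2\ge\varepsilon\}\subset S\subset\{j:\partial_jf\not\equiv0\}.$$

Let $\varepsilon_T^{\rm sel}$ be the infimum of the $\varepsilon$ for which some procedure returns such a set with probability at least $3/4$ under every law in $\mathcal P$. Define $\varepsilon_T^{\rm cov}$ in the same way for the task of estimating all entries of $\Gamma$ to within $\varepsilon$.

Throughout, $T$ is large, and positive constants $c,C,C_0,\dots$ depend only on $n,\beta,s,\alpha,\kappa$. We write $u\lesssim v$ if $u\le(\log T)^Cv$. *With high probability* means with probability at least $1-\exp(-c\log^2T)$. This property is preserved by intersecting polynomially many events.

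Let $J=\lfloor(T/\log^2T)^{1/n}\rfloor$ and $w=1/J$. For $k\in(\mathbb Z/J\mathbb Z)^n$, let $Q_k=kw+(-w,w)^n$. Define $\omega_k(kw+wu)=\prod_i(1-|u^i|)$ on $Q_k$, and $\omega_k=0$ elsewhere. Then $\sum_k\omega_k=1$ and $\int\omega_k=w^n$.

Let $\mathcal H_k$ be the space of polynomials of degree at most $\ell$ on $Q_k$, with inner product $\langle q,q'\rangle_k=w^{-n}\int\omega_kqq'$, norm $|q|_k$ and reproducing kernel $K_k$. By scaling, $A=\sup_{x\in Q_k}K_k(x,x)$ depends only on $n$ and $\ell$, and

$$|q(x)|+w|\nabla q(x)|\le C|q|_k\qquad(q\in\mathcal H_k,\ x\in Q_k).\tag{2.2}$$

For an integer $1\le N\le T^{1/n}$, let $\mathcal T_N$ be the space of real trigonometric polynomials of degree at most $N$ in each variable, with orthogonal projection $\Pi_N$. Put $m=\lfloor T/5\rfloor$ and $B_i=\{im+1,\dots,(i+1)m\}$ for $1\le i\le4$.

**Definition 2.2.** For $a=1,2$ and each $k$, start from $q_k=0$. Visit the times $t\in B_{2a}$ in *decreasing* order, and update

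$$q_k\leftarrow q_k-A^{-1}\omega_k(x_t)\{q_k(x_t)-y_t\}K_k(x_t,\cdot),\tag{2.3}$$

with no change if $x_t\notin Q_k$. Let $\tilde f_a=\sum_k\omega_kq_k$ be the result. Define $\hat f_a\in\mathcal T_N$ by

$$\langle\hat f_a,\phi\rangle=\int\phi\tilde f_a+\frac1m\sum_{t\in B_{2a-1}}\phi(x_t)\{y_t-\tilde f_a(x_t)\}\qquad(\phi\in\mathcal T_N).\tag{2.4}$$

The algorithm returns the gradient $\nabla\hat f_1$, the entries $\hat\Gamma_{ij}=\langle\partial_i\hat f_1,\partial_j\hat f_2\rangle$ and the set $\hat S=\{j:\hat\Gamma_{jj}>\lambda^2\}$. Here $\lambda=(\log T)^CN^{1-\beta}$ with a sufficiently large $C$.

We use some standard facts from approximation theory [15]. Bernstein's inequality states that $\|\partial_j\phi\|_p\le2\pi N\|\phi\|_p$ on $\mathcal T_N$. By Jackson's theorem, $f$ and $\partial_jf$ lie within uniform distances $CN^{-\beta}$ and $CN^{1-\beta}$ of $\mathcal T_N$. The Dirichlet kernel of $\Pi_N$ has $L^1$ norm $\lesssim1$ and $L^2$ norm $(2N+1)^{n/2}$. Consequently,

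$$\|\partial_jf-\partial_j\Pi_Nf\|_2\le CN^{1-\beta},\qquad\|\partial_i\partial_j\Pi_Nf\|_\infty\lesssim1+N^{2-\beta}.\tag{2.5}$$

The second bound follows from $\|f-\Pi_Nf\|_\infty\lesssim N^{-\beta}$ by summing Bernstein's inequality over dyadic degrees.

Write $\phi_k^*=\sup_{Q_k}|\phi|$. The fundamental theorem of calculus, applied in each variable, gives $\phi_k^*\le\sum_E(2w)^{|E|-n}\int_{Q_k}|\partial_E\phi|$. Here $E$ ranges over the subsets of $\{1,\dots,n\}$ and $\partial_E=\prod_{j\in E}\partial_j$. Since $Nw\lesssim1$, the inequalities of Jensen and Bernstein yield

$$w^n\sum_k(\phi_k^*)^p\lesssim\|\phi\|_p^p\qquad(\phi\in\mathcal T_N,\ p=1,2).\tag{2.6}$$

Finally, let $(Z_t)$ be a martingale starting at zero. Suppose that its increments are bounded by $v$ and their conditional variances sum to at most $v^2$. Freedman's inequality [8] implies that

$$\mathbb P\{\max_t|Z_t|\ge uv\}\le2e^{-u/4}\qquad(u\ge1).\tag{2.7}$$

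## 3. Main results

Put $\Delta_a=\hat f_a-\Pi_Nf$. We first split this error into a noise term and a drift.

**Theorem 3.1.** *For every law in $\mathcal P$ and $a=1,2$, there are random linear functionals $M_a,D_a$ on $\mathcal T_N$ with $\langle\Delta_a,\phi\rangle=M_a(\phi)+D_a(\phi)$. Conditionally on the data before $B_{2a-1}$, they satisfy the following.*

(i) *For each fixed $\phi$, with high probability, $|M_a(\phi)|\lesssim T^{-1/2}\|\phi\|_2$.*

(ii) *With high probability, for all $\phi$ simultaneously,*

$$|D_a(\phi)|\lesssim\min\{T^{-\beta/n}\|\phi\|_1,\ T^{-\alpha-(\beta-s)/n}\|\phi\|_\infty\}.$$

*For a law in $\mathcal P_{\rm ind}$, the functional $D_a$ depends on the data only through $B_{2a-1}\cup B_{2a}$.*

*Proof.* Write $B=B_{2a-1}$ and $B'=B_{2a}=\{t_0+1,\dots,t_0+m\}$. Let $f_k$ be the projection of $f$ onto $\mathcal H_k$ with respect to $\langle\cdot,\cdot\rangle_k$. Put $R_k=f-f_k$ and $R=\sum_k\omega_kR_k$. Comparing $f_k$ with a Taylor polynomial of $f$ and using (2.2), we obtain

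$$|R_k|+w|\nabla R_k|\le Cw^\beta\ \text{ on }Q_k,\qquad\int\omega_kqR_k=0\ \text{ for }q\in\mathcal H_k.\tag{3.1}$$

Let $\nu(g)=m^{-1}\sum_{t\in B}g(x_t)-\int g$. By (2.4),

$$\langle\Delta_a,\phi\rangle=\frac1m\sum_{t\in B}\phi(x_t)\{y_t-f(x_t)\}+\nu(\phi R)+\sum_k\nu(\phi\,\omega_k(f_k-q_k)).\tag{3.2}$$

To treat the last sum, consider the operators

$$S_{k,t}q=q-A^{-1}\omega_k(x_t)q(x_t)K_k(x_t,\cdot).$$

They are self-adjoint on $\mathcal H_k$, with spectrum in $[0,1]$. Define $r_{k,t_0}\in\mathcal H_k$ by $\langle r_{k,t_0},q\rangle_k=w^{-n}\nu(\phi\omega_kq)$, and set $r_{k,t}=S_{k,t}r_{k,t-1}$ for $t\in B'$. This recursion runs forwards, so $r_{k,t}$ is determined by the data up to time $t$.

Let $q_{k,t}$ be the iterate in (2.3) after time $t$ has been visited, with $q_{k,t_0+m+1}=0$. Then

$$f_k-q_{k,t}=S_{k,t}(f_k-q_{k,t+1})-A^{-1}\omega_k(x_t)\{y_t-f_k(x_t)\}K_k(x_t,\cdot).$$

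Take the inner product with $r_{k,t-1}$ and sum over $t\in B'$. The sum telescopes, and (3.2) becomes

$$\langle\Delta_a,\phi\rangle=\sum_{t\in B\cup B'}\zeta_t+W,\qquad W=w^n\sum_k\langle r_{k,t_0+m},f_k\rangle_k,$$

where

$$\zeta_t=\begin{cases}m^{-1}\big[\phi(x_t)\{y_t-f(x_t)+R(x_t)\}-\int\phi R\big],&t\in B,\\[2pt]-A^{-1}w^n\sum_k\omega_k(x_t)r_{k,t-1}(x_t)\{y_t-f_k(x_t)\},&t\in B'.\end{cases}$$

Let $\mathbb E_{t-1}$ denote expectation given $z_1,\dots,z_{t-1}$. Define

$$D_a(\phi)=\sum_t\mathbb E_{t-1}\zeta_t,\qquad M_a(\phi)=\sum_t(\zeta_t-\mathbb E_{t-1}\zeta_t)+W.$$

By the orthogonality in (3.1), $\mathbb E_{t-1}\zeta_t=\int G_t(p_t-1)$, where

$$G_t=m^{-1}\phi R\quad(t\in B),\qquad G_t=-A^{-1}w^n\sum_k\omega_kr_{k,t-1}R_k\quad(t\in B').$$

This formula proves the last assertion of the theorem.

The conditional probability that $x_t\in Q_k$ is at most $(2w)^n/\kappa$, and $mw^n$ has order $\log^2T$. By the Chernoff bound, with high probability every $Q_k$ contains at most $Cmw^n$ inputs from $B$. We work on this event, which is determined at time $t_0$. On it, (2.2) gives

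$$|r_{k,t}|_k\le|r_{k,t_0}|_k\le C\phi_k^*\qquad\text{for all }\phi,\ k,\ t.\tag{3.3}$$

Each point lies in at most $2^n$ of the cubes. Hence (2.2), (2.6), (3.1), (3.3) and Bernstein's inequality give

$$\|G_t\|_1\lesssim T^{-1}w^\beta\|\phi\|_1,\qquad\|G_t\|_\infty+w\operatorname{Lip}(G_t)\lesssim T^{-1}w^\beta\|\phi\|_\infty.$$

The second estimate implies that $\|G_t\|_{C^s}\lesssim T^{-1}w^{\beta-s}\|\phi\|_\infty$. Apply the two conditions in (2.1), noting that $t>m$, and sum over $t$. This proves (ii).

By (2.6), $\|\phi\|_\infty\lesssim T^{1/2}\|\phi\|_2$. Together with (2.1), (2.6) and (3.3), this yields

$$|\zeta_t|\lesssim T^{-1/2}\|\phi\|_2,\qquad\mathbb E_{t-1}\zeta_t^2\lesssim T^{-2}\|\phi\|_2^2.$$

Inequality (2.7), applied to each block with $u=\log^2T$, bounds the martingale part of $M_a(\phi)$.

It remains to bound $W$. Since $S_{k,t}^2\le S_{k,t}$,

$$\mathbb E_{t-1}|r_{k,t}|_k^2\le|r_{k,t-1}|_k^2-A^{-1}\int\omega_kr_{k,t-1}^2p_t\le(1-\kappa w^n/A)|r_{k,t-1}|_k^2.$$

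Also $|f_k|_k\le1$, so $W^2\le w^n\sum_k|r_{k,t_0+m}|_k^2$. Thus $\mathbb E_{t_0}W^2\lesssim e^{-c\log^2T}\|\phi\|_2^2$, and Markov's inequality finishes the proof of (i). □

The learning rates follow from this decomposition.

**Proposition 3.2.** *Each of the following holds with high probability, uniformly over the indicated class.*

(a) *Over $\mathcal P$, if $N=\lfloor T^{1/(2\beta+n)}\rfloor$, then $\max_j\|\partial_j\hat f_1-\partial_jf\|_2\lesssim T^{-(\beta-1)/(2\beta+n)}$.*

(b) *Over $\mathcal P$, if $\theta\le2\beta/n$ and $N=\lfloor T^{(1+2\theta)/(4\beta+n)}\rfloor$, then $\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\lesssim T^{-\theta}+T^{-2\tau}$, and $\hat S$ is correct at level $4\lambda\lesssim T^{-\tau}$.*

(c) *Over $\mathcal P_{\rm ind}$, if $N=\lfloor T^{\min\{2/(4\beta+n),1/n\}}\rfloor$, then $\hat S$ is correct at level $4\lambda\lesssim T^{-(\beta-1)\min\{2/(4\beta+n),1/n\}}$.*

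*Proof.* Since $\theta\ge\beta/(2\beta+n)$, all three choices satisfy

$$\lfloor T^{1/(2\beta+n)}\rfloor\le N\le T^{1/n},\qquad T^{-1/2}+T^{-\beta/n}\le2N^{-\beta}.\tag{3.4}$$

For $\phi$ determined before $B_{2a-1}$, Theorem 3.1 gives

$$|\langle\Delta_a,\phi\rangle|\lesssim\min\{T^{-\theta}\|\phi\|_\infty,\ T^{-1/2}\|\phi\|_2+T^{-\beta/n}\|\phi\|_1\}.\tag{3.5}$$

Apply this to Dirichlet kernels centred on a grid of spacing $c/N$. For small $c$, Bernstein's inequality bounds $\|\Delta_a\|_\infty$ by twice the maximum of $|\Delta_a|$ on the grid. Hence

$$\|\Delta_a\|_\infty\lesssim(N^n/T)^{1/2}+T^{-\beta/n}\lesssim(N^n/T)^{1/2}.\tag{3.6}$$

Part (a) follows from (2.5), (3.6) and Bernstein's inequality.

Let $\Gamma_{ij}^N=\langle\partial_i\Pi_Nf,\partial_j\Pi_Nf\rangle$. Orthogonality and (2.5) give $|\Gamma_{ij}-\Gamma_{ij}^N|\le CN^{2-2\beta}$. Integration by parts gives

$$\hat\Gamma_{ij}-\Gamma_{ij}^N=-\langle\Delta_1+\Delta_2,\partial_i\partial_j\Pi_Nf\rangle-\langle\Delta_2,\partial_i\partial_j\Delta_1\rangle.\tag{3.7}$$

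We claim that the last term is $\lesssim N^{2-2\beta}$ in absolute value in both (b) and (c). The function $\Delta_1$ is determined before $B_3$. In case (b), therefore, (3.5) and (3.6) bound this term by $T^{-\theta}N^2(N^n/T)^{1/2}\le N^{2-2\beta}$, up to logarithms.

In case (c), let $\psi\in\mathcal T_N$ represent $D_2$. It is independent of the data up to the end of $B_2$, and $\|\psi\|_2\lesssim T^{-\beta/n}\le N^{-\beta}$. We have

$$\langle\Delta_2,\partial_i\partial_j\Delta_1\rangle=M_2(\partial_i\partial_j\Delta_1)+\langle\Delta_1,\partial_i\partial_j\psi\rangle.$$

The first term is $\lesssim N^{2+n/2}/T\le N^{2-2\beta}$. Conditioning on $\psi$ and using (3.4) and (3.5) gives the same bound for the second. This proves the claim.

In case (b), the first term in (3.7) is $\lesssim T^{-\theta}(1+N^{2-\beta})$, by (2.5) and (3.5). Moreover, $T^{-\theta}\le N^{-\beta}$ because $\theta\ge\beta/(2\beta+n)$. The bound for $\hat\Gamma$ follows.

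For selection, take $i=j$ and use the second bound in (3.5). By (3.4) and Bernstein's inequality, the first term in (3.7) is $\lesssim N^{1-\beta}(\Gamma_{jj}^N)^{1/2}$. With the constant in $\lambda$ sufficiently large,

$$|\hat\Gamma_{jj}-\Gamma_{jj}^N|\le\lambda(\Gamma_{jj}^N)^{1/2}+\lambda^2,\qquad0\le\Gamma_{jj}-\Gamma_{jj}^N\le\lambda^2.$$

If $\partial_jf\equiv0$, then $\hat\Gamma_{jj}\le\lambda^2$. If $\|\partial_jf\|_2\ge4\lambda$, then $\Gamma_{jj}^N\ge9\lambda^2$, and so $\hat\Gamma_{jj}\ge5\lambda^2$. □

For the lower bounds, we take outputs in $\{-1,1\}$ and put $L=\sqrt{\log T}$. Let $P_0$ be the law of i.i.d. uniform inputs with independent fair signs as outputs. A law with regression function $f$ and input densities $p_t$ has density $\prod_tp_t(x_t)\{1+y_tf(x_t)\}$ with respect to $P_0$. We shall use the fact that if two laws agree on all subsets of an event, their total variation distance is at most the probability of its complement.

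The next result shows that sampling can imitate any drift of nearly the size allowed by Theorem 3.1.

**Proposition 3.3.** *Suppose that $\theta<1/2$ and $\theta\le2\beta/n$. There is a constant $C_0$ such that the following holds with $d=T^{-\theta}e^{-C_0L}$. Let $\|g\|_{C^\beta}\le1/4$, and let $d_t(x)=d_t(x;z_1,\dots,z_{t-1})$ be measurable functions with $|d_t|\le d$. Define $P^*$ by*

$$\frac{dP^*}{dP_0}=\prod_{t=1}^T\{1+y_t(g+d_t)(x_t)\}.$$

*Then there is a finite family of laws $P_\xi\in\mathcal P$, with regression functions $g+u_\xi$, whose uniform mixture is within $o(1)$ of $P^*$ in total variation, uniformly in $g$ and $(d_t)$. Moreover,*

$$\mathbb E_\xi\langle\partial_1g,\partial_1u_\xi\rangle^2\le T^{-1}\|\partial_1g\|_2^2.\tag{3.8}$$

*Proof.* The assumptions give $\theta=\beta/n+\gamma$ and $\gamma\le\beta/n$. For a constant $C_1$ chosen below, set

$$h^{-1}=4\lceil(Te^L)^{1/n}\rceil,\qquad b=h^\beta e^{-C_1L},\qquad\eta=T^{-\gamma}e^{-C_1L}.$$

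Then $Th^n\le e^{-L}$ and $b\le\eta$. Choose $C_0$ so that $d\le b\eta$.

Fix a smooth $\varphi:\mathbb R^n\to[0,1]$ that is supported in $(-1,1)^n$ and equals one on $[-1/2,1/2]^n$. Let $\varphi_i(x)=\varphi(x/h-i)$, where $ih$ runs over the grid of spacing $h$ in $X$. For signs $\xi_i=\pm1$, put $u_\xi=b\sum_i\xi_i\varphi_i$. Then $\|u_\xi\|_{C^\beta}\le Cbh^{-\beta}=o(1)$. Independence of the signs and bounded overlap of the supports give

$$\mathbb E_\xi\langle\partial_1g,\partial_1u_\xi\rangle^2=b^2\sum_i\langle\partial_1g,\partial_1\varphi_i\rangle^2\le Cb^2h^{n-2}\|\partial_1g\|_2^2,$$

which proves (3.8).

Let $X_+$ consist of the points whose first coordinate lies in $[0,2h)$ modulo $4h$. Pair each $x\in X_+$ with $x'=x+(2h,0,\dots,0)$. These pairs partition $X$, and no $\varphi_i$ is nonzero at both points of a pair. Let $I(x)=I(x')$ be the set of $i$ for which $\varphi_i$ is nonzero at one of them. It has at most $2^{n+1}$ elements.

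Join two times $t,t'$ if $I(x_t)\cap I(x_{t'})\ne\emptyset$. Call a history *sparse* if every component of this graph has fewer than $k_0=\lceil3L\rceil$ vertices. Initial segments of sparse histories are sparse. Under $P^*$, the inputs are i.i.d. uniform, and joined inputs are within distance $Ch$. Counting labelled trees, we find that the full history fails to be sparse with probability at most

$$\binom T{k_0}k_0^{k_0-2}(Ch^n)^{k_0-1}\le eT(Ce^{-L})^{k_0-1}=o(1).\tag{3.9}$$

We now construct the densities $p_t^\xi$ recursively. After a history that is not sparse, put $p_t^\xi=1$. Along sparse histories, starting from the uniform distribution $\pi_0$ on the signs, we also construct

$$\pi_t(\xi)=\pi_{t-1}(\xi)\Lambda_t(\xi),\qquad\Lambda_t(\xi)=p_t^\xi(x_t)\frac{1+y_t(g+u_\xi)(x_t)}{1+y_t(g+d_t)(x_t)}.$$

Suppose that the history before $t$ is sparse and that $\pi_{t-1}$ is a probability distribution. For $x\in X_+$, let $U=b^{-1}(u_\xi(x),u_\xi(x'))^{\mathsf T}$. Denote its mean and covariance under $\pi_{t-1}$ by $\bar U$ and $\Sigma$. Define

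$$v=\begin{pmatrix}d_t(x)/b-\bar U_1\\ \bar U_2-d_t(x')/b\end{pmatrix},\qquad\chi=v^{\mathsf T}\Sigma^{-1}(U-\bar U),$$

$$p_t^\xi(x)=1+\chi,\qquad p_t^\xi(x')=1-\chi.$$

We check below that $\Sigma$ is invertible and $\chi$ is small. Granting this, $p_t^\xi$ is a density. Under $\pi_{t-1}$, we have $\mathbb E\chi=0$ and $\mathbb E\chi U=v$. Thus, at every $x\in X$,

$$\mathbb E_{\pi_{t-1}}p_t^\xi(x)=1,\qquad\mathbb E_{\pi_{t-1}}[p_t^\xi(x)u_\xi(x)]=d_t(x).$$

It follows that $\mathbb E_{\pi_{t-1}}\Lambda_t=1$ for every value of $z_t$, so $\pi_t$ is again a probability distribution. For fixed data, $\Lambda_t$ involves only the signs indexed by $I(x_t)$.

Let $\mathcal C_t(x)$ be the set of earlier times that would belong to the component of $t$ if $x_t=x$, and put $j=|\mathcal C_t(x)|$. Each index in $I(x)$ is used by at most one earlier component, so $j\le2^{n+1}k_0$. We show by induction on $t$ that $\Sigma$ is invertible and that, for $x_t\in\{x,x'\}$ and all $\xi,y_t$,

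$$\max\{|\chi|,|\log\Lambda_t|\}\le\eta H^{j+1}.\tag{3.10}$$

Here $H\ge2$ depends only on $n$. Given $H$, we choose $C_1$ so large that the right-hand side is always at most $T^{-\gamma}e^{-L}$.

Consider the signs indexed by $I(x)$ and by the sets $I(x_{t'})$ with $t'\in\mathcal C_t(x)$. No other earlier factor involves these signs. Under $\pi_{t-1}$, their density relative to the uniform distribution is therefore proportional to $\prod_{t'\in\mathcal C_t(x)}\Lambda_{t'}$.

If $t'$ is the $i$th smallest element of $\mathcal C_t(x)$, then $|\mathcal C_{t'}(x_{t'})|\le i-1$. Put $\epsilon=\eta H^j=o(1)$. By induction, the logarithm of the product has absolute value at most $\eta\sum_{i=1}^jH^i\le2\epsilon$. The density thus lies between $e^{-4\epsilon}$ and $e^{4\epsilon}$.

Under uniform signs, the coordinates of $U$ are independent and centred. They are bounded by $2^n$ and have variance at least one. Hence the eigenvalues of $\Sigma$ are at least $1/2$, and $|\bar U|\le C\epsilon$. Since $d/b\le\eta\le\epsilon$ and $b\le\epsilon$, we obtain

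$$|\chi|\le C\epsilon,\qquad|\log\Lambda_t|\le C(\epsilon+b+d)\le C\epsilon.$$

These constants depend only on $n$, and not on $H$. Taking $H$ larger than all of them proves (3.10).

In particular, $|p_t^\xi-1|\le T^{-\gamma}e^{-L}$, which gives the first condition in (2.1). For $G\in C^s$, the pairing gives

$$\Big|\int G(p_t^\xi-1)\Big|\le T^{-\gamma}\int_{X_+}|G(x)-G(x')|\,dx\le T^{-\gamma-s/n}|G|_{C^s}\le t^{-\alpha}|G|_{C^s}.$$

So the densities $p_t^\xi$ and the function $g+u_\xi$ define a law $P_\xi\in\mathcal P$. On sparse histories, the density of the mixture with respect to $P^*$ is $\sum_\xi\pi_T(\xi)=1$. The result follows from (3.9). □

We can now match the upper bounds.

**Theorem 3.4.** *Consider the class $\mathcal P$ of Definition 2.1, and let $\theta,\tau$ be given by (1.1). Suppose that $\beta\ge n/4$ or $\alpha\le(\beta+s)/n$. Then, for all large $T$,*

$$e^{-C\sqrt{\log T}}\,T^{-\tau}\le\varepsilon_T^{\rm sel}\le(\log T)^C\,T^{-\tau},$$

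$$e^{-C\sqrt{\log T}}\,T^{-\min\{\theta,2\tau\}}\le\varepsilon_T^{\rm cov}\le(\log T)^C\,T^{-\min\{\theta,2\tau\}}.$$

*Proof.* The hypothesis is equivalent to $\theta\le2\beta/n$, so the upper bounds follow from Proposition 3.2(b).

Fix a nonzero smooth function $\Phi$ supported in $(0,1)^n$, with $|\Phi|\le1$. For an integer $N$, now unrestricted, divide $X$ into $N^n$ equal cubes and let $\Phi_k$ be the copy of $\Phi$ rescaled to the $k$th cube. For signs $\sigma_k$, put

$$g_\sigma=\delta\sum_k\sigma_k\Phi_k,\qquad\delta=c_0N^{-\beta}.$$

Choose $c_0\le1/4$ so that $\|g_\sigma\|_{C^\beta}\le1/4$. Then $\|\partial_1g_\sigma\|_2=c_1N^{1-\beta}$ for every $\sigma$. Fix also a function $g_0$ with $\|g_0\|_{C^\beta}\le1/8$ and $\partial_1g_0\not\equiv0$.

Suppose first that $\theta<1/2$. Let $N_0=T^{(1+2\theta)/(4\beta+n)}\le T^{1/n}$ and $N=\lceil N_0e^{C_0L}\rceil$, with $C_0$ and $d$ as in Proposition 3.3. Define functions of the data by

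$$\mu_{k,0}=0,\qquad\mu_{k,t}=\mu_{k,t-1}+\delta y_t\Phi_k(x_t)(1-\mu_{k,t-1}^2).$$

Since $\sigma_k^2=1$,

$$1+\sigma_k\mu_{k,t}=(1+\sigma_k\mu_{k,t-1})\{1+\delta y_t\Phi_k(x_t)(\sigma_k-\mu_{k,t-1})\}.\tag{3.11}$$

In particular, $|\mu_{k,t}|<1$ by induction. Choose the drift

$$d_t=-\delta\sum_k\mu_{k,t-1}\Phi_k$$

if $\delta\max_k|\mu_{k,t-1}|\le d$, and $d_t=0$ otherwise. Let $P_\sigma^*$ be the law in Proposition 3.3 for $g_\sigma$ and this drift.

Let $\Omega$ be the event that $\delta\max_{k,t}|\mu_{k,t}|\le d$. The $\Phi_k$ have disjoint supports, so on $\Omega$ the identity (3.11) telescopes to

$$\frac{dP_\sigma^*}{dP_0}=\prod_k(1+\sigma_k\mu_{k,T}).$$

The average of this expression over $\sigma$ is exactly one.

Under $P_0$, each $\mu_{k,t}$ is a martingale. Its increments are at most $\delta$, and their conditional variances sum to at most $\delta^2T/N^n$. Apply (2.7) with $v=\delta(T/N_0^n)^{1/2}$. With high probability,

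$$\delta\max_{k,t}|\mu_{k,t}|\lesssim N^{-2\beta}(T/N_0^n)^{1/2}\le e^{-2\beta C_0L}T^{-\theta}.$$

As $2\beta>1$, it follows that $P_0(\Omega)\to1$. The mixture of the $P_\sigma^*$ is therefore within $o(1)$ of $P_0$. By Proposition 3.3, so is a mixture of laws $P_{\sigma,\xi}\in\mathcal P$ with regression functions $g_\sigma+u_\xi$.

Since $\tau<1/2$, (3.8) and Chebyshev's inequality show that all but a fraction $o(1)$ of these functions satisfy

$$\Gamma_{11}\ge\|\partial_1g_\sigma\|_2^2+2\langle\partial_1g_\sigma,\partial_1u_\xi\rangle\ge\tfrac14c_1^2N^{2-2\beta}.$$

Under $P_0$, in contrast, $f=0$. Suppose that a procedure selects correctly at level $c_1N^{1-\beta}/2$, or estimates $\Gamma_{11}$ to within $c_1^2N^{2-2\beta}/9$. It then distinguishes the mixture from $P_0$ with both error probabilities at most $1/4+o(1)$, which is impossible. Hence

$$\varepsilon_T^{\rm sel}\ge e^{-CL}T^{-\tau},\qquad\varepsilon_T^{\rm cov}\ge e^{-CL}T^{-2\tau}.\tag{3.12}$$

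Next, apply Proposition 3.3 with $g=(1+d)g_0$ and $d_t=-dg_0$. Then $P^*$ is the i.i.d. law with regression function $g_0$, and it belongs to $\mathcal P$. Since $T^{-1/2}=o(d)$, (3.8) shows that all but a fraction $o(1)$ of the functions $g+u_\xi$ have $\Gamma_{11}\ge(1+d)\|\partial_1g_0\|_2^2$. The same testing argument gives

$$\varepsilon_T^{\rm cov}\ge cd\ge e^{-CL}T^{-\theta}.\tag{3.13}$$

Finally, suppose that $\theta=1/2$. Here the classical arguments with i.i.d. uniform inputs suffice. Take $N=\lceil T^{2/(4\beta+n)}\log T\rceil$. Under $P_0$, the second moment of the density of the mixture over $g_\sigma$ is

$$\mathbb E_{\sigma,\sigma'}(1+\langle g_\sigma,g_{\sigma'}\rangle)^T\le\{\cosh(T\delta^2N^{-n})\}^{N^n}\le\exp(T^2\delta^4N^{-n}/2)=1+o(1).$$

The mixture is thus within $o(1)$ of $P_0$, which gives (3.12). For $d=T^{-1/2}/\log T$, the i.i.d. laws with regression functions $g_0$ and $(1+d)g_0$ have Kullback–Leibler divergence $O(Td^2)=o(1)$. This gives (3.13). □

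## 4. Conclusions

In the model of Definition 2.1, with $\beta\ge n/4$ or $\alpha\le(\beta+s)/n$, the effect of sampling on the minimax exponents is described by the single number $\theta$. Selection has its i.i.d. exponent exactly when $\theta=1/2$. The covariance matrix has the exponent $1/2$ exactly when $\theta=1/2$ and $\beta\ge2+n/4$. Whenever $\theta<\min\{1/2,2\beta/n\}$, Proposition 3.2(c) and Theorem 3.4 show that selection is polynomially harder with feedback than with independent nonidentical data. None of this is visible in the exponent for learning the gradient.

Our bounds do not determine the exponents when both $\beta<n/4$ and $\alpha>(\beta+s)/n$. Nor do they determine the subpolynomial factors. The algorithm also uses $\beta$ and $\theta$ to choose its resolution, and a choice based on the data alone remains to be found.
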